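# A dichotomy for the Kron reduction of diffusion and spline kernels of normalized graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel machine that is trained and evaluated on $N$ nodes of a graph sees the graph only through an $N\times N$ submatrix of the kernel $\phi(\mathbf L)$. The classical block Lanczos method approximates this submatrix by means of a small matrix, which is in general not a graph Laplacian. We determine how many nodes are needed in the worst case if the small model has to be a graph with nonnegative weights. Both graphs carry their normalized Laplacian and the same fixed function $\phi$, and the error $\delta$ is measured in the spectral norm.

For the variational spline of order $s=1$, Kron reduction shows that $N+1$ nodes suffice. We prove that this case is isolated. For every other order $s>0$ and for every diffusion kernel, the required number of nodes is $(2+\delta N)^{\Theta(1/\delta)}$ in the range $1/N\le\delta\le\delta_0$, where $\delta_0$ and the implied constants depend on $\phi$. At $\delta=1/N$ this is exponential in $N$, while the Lanczos matrix has $O(N\log N)$ rows. The dichotomy extends to a class of mixtures of diffusion kernels that is closed under sums and products.

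## 1. Introduction

Kernels for learning on graphs are usually generated as matrix functions $\phi(\mathbf L)$ of a graph Laplacian. The standard examples are the diffusion kernel $e^{-t\mathbf L}$ [11] and the variational spline $(\epsilon\mathbf I+\mathbf L)^{-s}$ [16]. If all training and test nodes lie in a set $W$ of $N$ nodes, a kernel machine requires only the collocation matrix $\mathbf K_W=\mathrm E_W^*\phi(\mathbf L)\mathrm E_W$, where $\mathrm E_W$ contains the unit vectors of $W$.

Erb [9] compared five block Krylov methods for such kernels and asked which structural properties survive the approximation. He proved that the classical block Lanczos method preserves positive definiteness. The reason is that its approximation of $\mathbf K_W$ is again a collocation matrix, namely one of $\phi(\mathbf H_m)$ for a small block tridiagonal matrix $\mathbf H_m$. What this method does not preserve is the graph, since $\mathbf H_m$ may correspond to negative edge weights. Druskin, Mamonov and Zaslavsky [8] construct reduced Laplacians from the block Lanczos process and point out that they cannot impose the sign condition.

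For the spline of order $s=1$ there is a classical remedy. The Schur complement of $\epsilon\mathbf I+\mathbf L$ has the correct signs and reproduces $\mathbf K_W$. This is Kron reduction [6]. In this work, we ask which other kernels have a comparable reduction.

Let $n_\phi(N,\delta)$ be the number of nodes needed, in the worst case, to reproduce $\mathbf K_W$ up to the error $\delta$ on another weighted graph, using normalized Laplacians and the same $\phi$. Our main result, Theorem 6.1, states that
$$\log n_\phi(N,\delta)\asymp\frac{\log(2+\delta N)}{\delta},\qquad \frac1N\le\delta\le\delta_0,$$
for every diffusion kernel and every spline of order $s\ne1$, with constants depending on $\phi$. This includes the order $s=2$ used in the experiments of [9]. Within the larger class of admissible kernels defined in Section 2, reductions of size polynomial in $N$ and $1/\delta$ exist exactly for the functions $a_0+a_1/(\epsilon+\lambda)$.

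Reductions that keep the graph structure are commonly built by clustering, see [4, 14]. A large accuracy gap between such reductions and unstructured ones was recently observed numerically in [13]. Lower bounds on the size of reduced graphs are known for other data, for instance for exact terminal cuts [12] and for flow sparsifiers obtained by contraction [3]. We know of no earlier superpolynomial lower bound for a single kernel. Ours requires no relation between the two graphs other than the closeness of one $N\times N$ matrix.

In Section 3, we obtain the upper bound by grouping nodes according to the end points of random walks. In Section 4, we use locally testable codes to construct graphs that cannot be compressed once two rational moments of their Laplacian are prescribed. The main difficulty is that one kernel matrix mixes the walks of all lengths, so that a competing graph might trade long walks for short ones. In Section 5, we attach short paths of sampling nodes and show that this forces the two moments to agree. The results are combined in Section 6, where we also show that our growth condition on $\phi$ cannot be dropped.

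## 2. Kernel machines on reduced graphs

We first fix the graphs, the kernels and the notion of reduction. Norms are Euclidean or spectral norms. Inequalities between vectors or matrices are meant entrywise.

### 2.1. Graphs and the normalized Laplacian

Graphs are finite and undirected, with weights $\mathbf A_{uv}\ge0$ and positive degrees $\deg u=\sum_v\mathbf A_{uv}$. Loops are allowed. The normalized Laplacian is
$$\mathbf L=\mathbf I-\mathbf P,\qquad \mathbf P_{uv}=\frac{\mathbf A_{uv}}{\sqrt{\deg u\,\deg v}}.$$
A symmetric matrix $\mathbf P\ge0$ arises in this way exactly if $\mathbf Pp=p$ for some positive vector $p$.

We call a symmetric matrix $\mathbf P\ge0$ with $\|\mathbf P\|\le1$ a *nonnegative contraction*. By the Perron–Frobenius theorem, such a matrix has a positive vector $p$ with $e=p-\mathbf Pp\ge0$. For small $\sigma>0$, the matrix
$$\begin{bmatrix}\mathbf P&\sigma e\\ \sigma e^*&1-\sigma^2e^*p\end{bmatrix}\tag{2.1}$$
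is nonnegative and fixes the vector $(p,1/\sigma)$. It therefore belongs to a graph, and it tends to $\mathbf P\oplus1$ as $\sigma\to0$. Thus one extra node turns a nonnegative contraction into a graph, with an arbitrarily small change of the kernel.

### 2.2. Admissible kernels

We call $\phi$ *admissible* if there are a positive measure $\mathfrak m$ on $[0,\infty)$ and $\epsilon\in(0,\infty]$ such that
$$\phi(\lambda)=\int e^{-t\lambda}\,d\mathfrak m(t)<\infty\quad\text{for }\lambda>-\epsilon,\qquad \lim_{\lambda\downarrow-\epsilon}\phi(\lambda)=\infty.\tag{2.2}$$
The diffusion kernels with $t>0$ are admissible with $\epsilon=\infty$. The splines with $\epsilon,s>0$ are admissible, with the density $t^{s-1}e^{-\epsilon t}/\Gamma(s)$. Sums and products of admissible functions are admissible.

For admissible $\phi$ we have $\phi(\mathbf L)=f(\mathbf P)$, where
$$f(z)=\phi(1-z)=\sum_{j\ge0}c_jz^j,\qquad c_j=\int e^{-t}\frac{t^j}{j!}\,d\mathfrak m(t)>0.$$
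This series has the radius of convergence $R=1+\epsilon>1$. We say that $\phi$ is of *resolvent type* if $\phi(\lambda)=a_0+a_1/(\epsilon+\lambda)$.

### 2.3. Kron reduction and the block Lanczos matrix

Let $W$ be a set of $N$ nodes of a graph $G$. A *$\delta$-reduction* is any graph $\tilde G$ whose node set contains $W$ and whose collocation matrix satisfies $\|\tilde{\mathbf K}_W-\mathbf K_W\|\le\delta$. We denote by $n_\phi(N,\delta)$ the least number such that every pair $(G,W)$ has a $\delta$-reduction with at most that many nodes.

The following statement is classical Kron reduction in our setting.

**Proposition 2.1.** *If $\phi$ is admissible and of resolvent type, then $n_\phi(N,\delta)\le N+1$ for all $\delta>0$.*

*Proof.* Let $U$ be the complement of $W$ and set
$$\tilde{\mathbf P}=\mathbf P_{WW}+\mathbf P_{WU}(R\mathbf I-\mathbf P_{UU})^{-1}\mathbf P_{UW}\ge0.$$
Then $(R\mathbf I-\tilde{\mathbf P})^{-1}=\mathrm E_W^*(R\mathbf I-\mathbf P)^{-1}\mathrm E_W$. Hence $f(\tilde{\mathbf P})=\mathbf K_W$, and $\|\tilde{\mathbf P}\|\le1$ by interlacing. Now apply (2.1). ∎

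For comparison, the block Lanczos matrix $\mathbf H_m$ has at most $mN$ rows and spectrum in $[0,2]$. It reproduces $\mathrm E_W^*\mathbf L^j\mathrm E_W$ for $j<m$, see [9]. Its error is therefore at most $2\sum_{j\ge m}c_j$, and $O(N\log(2/\delta))$ rows suffice for every admissible kernel.

## 3. Reduction by random walk sampling

Our upper bound adapts Maurey's empirical method [17]. Nodes outside $W$ are merged if random walks started from them give the same observations.

> **Algorithm 1** (parameter $r\in\mathbb N$).
>
> 1. For a node $u\notin W$ and each $a\ge1$, consider $r_a=\lfloor r/a^2\rfloor$ independent random walks of length $a$ starting at $u$.
> 2. Their *signature* $s$ records, for each $a$, how many of them end at each node of $W$. Let $\Pr(s|u)$ be its distribution. A node of $W$ is its own signature.
> 3. Return the graph on the signatures of positive probability, with the weights $\tilde{\mathbf A}_{ss'}=\sum_{u,u'}\mathbf A_{uu'}\Pr(s|u)\Pr(s'|u')$.

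**Theorem 3.1.** *For every admissible $\phi$ there is a constant $C$ such that $n_\phi(N,\delta)\le(2+\delta N)^{C/\delta}$ for $0<\delta\le1$.*

*Proof.* Let $p$ and $\tilde p$ contain the square roots of the degrees of the two graphs, and put $\mathbf Z_{us}=p_u\Pr(s|u)/\tilde p_s$. Then $\tilde{\mathbf P}=\mathbf Z^*\mathbf P\mathbf Z$. Since $\mathbf Z\tilde p=p$ and $\mathbf Z^*p=\tilde p$, we have $\|\mathbf Z\|\le1$. So $\mathbf\Pi=\mathbf I-\mathbf Z\mathbf Z^*$ has its spectrum in $[0,1]$. Minimizing separately for each $s$ shows that
$$x^*\mathbf\Pi x=\min_g\sum_{u,s}p_u^2\Pr(s|u)\big(x_u/p_u-g(s)\big)^2.$$
The nodes of $W$ do not contribute to this minimum.

For $x=\mathbf P^a\mathrm E_Wy$, the number $x_u/p_u$ is the expectation of the function $\mathrm E_Wy/p$ after $a$ steps from $u$. If $r_a\ge1$, take for $g$ the corresponding empirical mean. As the measure $p^2$ is stationary, the sum is then at most $\|y\|^2/r_a$. Together with the trivial bound for $r_a=0$, this gives
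$$\|\mathbf\Pi^{1/2}\mathbf P^a\mathrm E_W\|^2\le 2a^2/r.$$

For $j\ge1$, the $W$-block of $\tilde{\mathbf P}^j$ equals $\mathrm E_W^*\mathbf P((\mathbf I-\mathbf\Pi)\mathbf P)^{j-1}\mathrm E_W$. Expand this product and group the terms by the first and last occurrence of $\mathbf\Pi$. The factor between these occurrences is a contraction. Hence the block differs from $\mathrm E_W^*\mathbf P^j\mathrm E_W$ by at most
$$\sum_{a+a'\le j}2aa'/r\le j^4/r.$$
We thus obtain a $\delta$-reduction for $r=\lceil\delta^{-1}(1+\sum_jc_jj^4)\rceil$.

There are at most $N+\prod_a\binom{N+r_a}{r_a}$ signatures. The logarithm of the product is at most
$$\sum_{a\ge1}\frac r{a^2}\big(1+2\log a+\log(1+N/r)\big)=O\big(\delta^{-1}\log(2+\delta N)\big).$$
Finally, $N\le(1+\delta N)^{1/\delta}$. ∎

## 4. A family of incompressible graphs

In this section, we construct large graphs whose nodes are described by few labels. Correlations between pairs of labels will force any competitor to contain an approximate copy of the graph.

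### 4.1. Locally testable codes

We use the following theorem of Dinur, Evra, Livne, Lubotzky and Mozes [5, Theorem 1.1 and its construction], see also [15]. There are an absolute constant $\kappa>0$ and an increasing sequence of lengths $\ell$, with bounded consecutive ratios, for which the following objects exist:

- a linear code $\mathcal C_0\subset\mathbb F_2^\ell$ of dimension at least $\kappa\ell$ and minimal distance $d\ge\kappa\ell$;
- test sets $S_1,\dots,S_{\ell'}$, with $\ell'\le\ell$, of at most $1/\kappa$ coordinates each, such that for every word $z$ the proportion of indices $j$ with $z|_{S_j}\notin\mathcal C_0|_{S_j}$ is at least $\kappa\operatorname{dist}(z,\mathcal C_0)/\ell$.

For $b\in\mathbb N$, put $\Sigma=\mathbb F_2^b$. Let $\mathcal C\subset\Sigma^\ell$ consist of the words whose $b$ binary components all lie in $\mathcal C_0$. This code has distance $d$, and $2^{\kappa b\ell}\le|\mathcal C|\le2^{b\ell}$. The next lemma is a standard argument for interleaved codes, cf. [2].

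**Lemma 4.1.** *If $z\in\Sigma^\ell$ satisfies $z|_{S_j}\in\mathcal C|_{S_j}$ for all but a proportion $\kappa^2/10$ of the tests, then $z$ differs from a word of $\mathcal C$ in at most $d/5$ coordinates.*

*Proof.* For each linear form $\xi$ on $\Sigma$ there is a word $e_\xi$ of weight at most $d/10$ with $\xi(z)+e_\xi\in\mathcal C_0$. The codeword $e_\xi+e_{\xi'}+e_{\xi+\xi'}$ has weight less than $d$, so it vanishes. Hence $e_\xi=\xi(e)$ for some $e\in\Sigma^\ell$, and $z+e\in\mathcal C$. The average weight of $\xi(e)$ is half the weight of $e$. ∎

### 4.2. An expander with labelled nodes

Let $H$ be a connected simple cubic graph on $n_H=20b\ell$ nodes whose spectral gap is bounded below by an absolute constant. Random cubic graphs have this property [10].

Given a codeword $x_{gg'}\in\mathcal C$ for each edge $gg'$ of $H$, let $X$ be the cubic graph with the nodes $(g,x)\in V(H)\times\mathcal C$ and the edges
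$$(g,x)\sim(g',x+x_{gg'}).$$
It has $n_X=n_H|\mathcal C|$ nodes. We denote its combinatorial Laplacian by $\mathbf L_X$. The expansion of abelian lifts of exponential size was studied in [1]. We need the following simple version.

**Lemma 4.2.** *The words $x_{gg'}$ can be chosen such that, with an absolute constant $c>0$,*
$$\sum_{v\sim v'}|\nu(v)-\nu(v')|\ge c\sum_v\nu(v)$$
*for every function $\nu\ge0$ on $X$ that is supported on at most $n_X/2$ nodes.*

*Proof.* It suffices to bound the spectral gap of $X$ from below and to apply this bound to the level sets of $\nu$.

The characters of $\mathcal C$ split $\mathbf L_X$ into the Laplacian of $H$ and fewer than $2^{0.05n_H}$ signed Laplacians. These have the forms
$$\mathcal E(y)=\sum_{gg'}(y_g-s_{gg'}y_{g'})^2.$$
If the words $x_{gg'}$ are independent and uniform, then so are the signs $s_{gg'}$ for each nontrivial character.

The binary entropy of $0.05$ is less than $0.29$. Hence the probability that, for some nontrivial character, some sign vector violates fewer than $5\%$ of the edges is at most
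$$2^{0.05n_H}\cdot2^{n_H}\cdot2^{-1.5\cdot0.71\,n_H}<1.$$
Fix a choice for which this does not happen. Then $\mathcal E\ge0.3$ on all normalized sign vectors.

For a unit vector $y$, the unsigned energy of $|y|$ is at most $\mathcal E(y)$. By the gap of $H$, the vector $y$ therefore lies within $O(\mathcal E(y)^{1/2})$ of a normalized sign vector. Since $\mathcal E\le6\|\cdot\|^2$, it follows that $\mathcal E(y)$ is bounded below. ∎

Colour $H$ with ten colours so that distinct nodes at distance at most two have different colours. The *$i$-th view* of $g$ consists of the colour of $g$ and, for each of its three neighbours $g'$, the colour of $g'$ together with the symbol $(x_{gg'})_i$. We define $k=1+\ell+\ell'\le3\ell$ labellings of $X$:
$$\pi_0(g,x)=g,\qquad \pi_i(g,x)=(x_i,\ i\text{-th view of }g),\qquad \pi_{\ell+j}(g,x)=x|_{S_j},$$
where $1\le i\le\ell$ and $1\le j\le\ell'$. Let $\Omega_j$ be the range of $\pi_j$, and let $\Omega$ be the disjoint union of these sets. Then $|\Omega|\le C_0^b\ell$ with an absolute constant $C_0$.

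A *test function* is a pair $(j,\xi)$ with $\xi:\Omega_j\to[-1,1]$. We denote it by $F$ and also regard it as the function $\xi\circ\pi_j$ on $X$. The inner product $\langle\cdot,\cdot\rangle_X$ refers to the uniform probability measure on $X$.

### 4.3. Two moments force many nodes

**Theorem 4.3.** *Let $q$ be a real monic quadratic polynomial that is positive on $[0,2]$. There is $\tau\in(0,1/6]$, depending only on $q$, with the following property.*

*Let $\mathbf M$ be a symmetric matrix on a finite set $U$, with nonpositive off-diagonal entries and spectrum in $[0,2]$. Let $\beta_\omega\in\mathbb R^U$, $\omega\in\Omega$, be nonnegative vectors, and put $\tilde F=\sum_{\omega\in\Omega_j}\xi(\omega)\beta_\omega$. Suppose that*
$$\big|\langle\tilde F,\psi(\mathbf M)\tilde F'\rangle-\langle F,\psi(\tau\mathbf L_X)F'\rangle_X\big|\le\tau^3\tag{4.1}$$
*for $\psi=1/q$, for $\psi=\lambda/q$, and for all test functions $F,F'$. Then $|U|>n_X/2$.*

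*Proof.* All implied constants depend only on $q$.

*Step 1: consequences of positivity.* Put $h_j=\sum_{\omega\in\Omega_j}\beta_\omega$ and $h=h_0$. Since $\mathbf L_X$ annihilates constants, (4.1) gives
$$\langle h_j,\mathbf Mh_j\rangle=O(\tau^3),\qquad \|h_j-h\|^2=O(\tau^3).$$
As $1/q(\lambda)=1/q(0)+O(\lambda)$, we also get $\|h_j\|^2=1+O(\tau^3)$.

Let $F=(j,\xi)$ take the values $\pm1$. Since $|\tilde F|\le h_j$, the defect $\sigma(F)=\|h_j\|^2-\|\tilde F\|^2$ is nonnegative. The function $1-\lambda^2/q$ is a linear combination of $1/q$ and $\lambda/q$. Hence
$$\sigma(F)+\|q(\mathbf M)^{-1/2}\mathbf M\tilde F\|^2=\frac{\tau^2}{q(0)}\|\mathbf L_XF\|_X^2+O(\tau^3).\tag{4.2}$$
Thus $\sigma(F)=O(\tau^2)$ and $\|\mathbf M\tilde F\|=O(\tau)$. By convexity, the second bound holds for all test functions.

The functions $1$ and $\lambda$ differ from linear combinations of $1/q$ and $\lambda/q$ by $O(\lambda^2)$. For all test functions we therefore have
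$$\langle\tilde F,\tilde F'\rangle=\langle F,F'\rangle_X+O(\tau^2),\qquad \langle\tilde F,\mathbf M\tilde F'\rangle=\tau\langle F,\mathbf L_XF'\rangle_X+O(\tau^2).\tag{4.3}$$

Now let $F=(0,\xi)$ take the values $\pm1$. Then $F^\circ=\mathbf L_XF$ depends only on $\pi_0$, so it is six times a test function. Expand $\|q(\mathbf M)^{-1/2}(\mathbf M\tilde F-\tau\tilde F^\circ)\|^2$. By (4.1), the terms containing $\tilde F^\circ$ sum to $-\tau^2\|F^\circ\|_X^2/q(0)+O(\tau^3)$. By (4.2), the whole expression equals $-\sigma(F)+O(\tau^3)$. Consequently,
$$\sigma(F)=O(\tau^3),\qquad\|\mathbf M\tilde F-\tau\tilde F^\circ\|^2=O(\tau^3).\tag{4.4}$$

*Step 2: rounding.* For $u\in U$, let $\tilde\pi_j(u)$ be a label $\omega\in\Omega_j$ maximizing $\beta_\omega(u)$, and let $m_j(u)$ be the maximum. For independent random signs $\xi$,
$$\mathbb E\,\sigma(F)=\sum_u\Big(h_j(u)^2-\sum_{\omega\in\Omega_j}\beta_\omega(u)^2\Big)\ge\|h_j-m_j\|^2.$$
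Every test function satisfies $|\tilde F-h_j\cdot(\xi\circ\tilde\pi_j)|\le2(h_j-m_j)$. The rounded vector $\hat F=h\cdot(\xi\circ\tilde\pi_j)$ is therefore within $O(\tau)$ of $\tilde F$, and within $O(\tau^{3/2})$ if $j=0$.

Using (4.3) and $\|\mathbf M\tilde F\|=O(\tau)$, we obtain
$$\langle\hat F,\hat F'\rangle=\langle F,F'\rangle_X+O(\tau),\qquad \langle\hat F,\mathbf M\hat F'\rangle=\tau\langle F,\mathbf L_XF'\rangle_X+O(\tau^2).\tag{4.5}$$
The second bound in (4.4) also holds for the rounded vectors.

*Step 3: decoding the nodes.* Give $u$ the mass $\mu(u)=h(u)^2$. The total mass is $1+O(\tau^3)$.

Suppose that $\chi\circ\pi_j=\chi'\circ\pi_{j'}$ on $X$ for two maps $\chi,\chi'$ into a finite set. Compose both maps with the same random sign function and average the first identity in (4.5). This shows that $\chi\circ\tilde\pi_j=\chi'\circ\tilde\pi_{j'}$ outside a set of mass $O(\tau)$.

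Write $g(u)=\tilde\pi_0(u)$, and let $z_i(u)$ be the symbol in the first component of $\tilde\pi_i(u)$. For each fixed $i$ or $j$, the following statements thus fail only on a set of mass $O(\tau)$:

- the view in $\tilde\pi_i(u)$ is the $i$-th view of $g(u)$;
- $z(u)|_{S_j}=\tilde\pi_{\ell+j}(u)$.

Call $u$ *good* if the first statement fails for at most $d/5$ indices $i$, and the second for at most a proportion $\kappa^2/10$ of the indices $j$. By Markov's inequality, the other nodes have mass $O(\tau)$.

For good $u$, Lemma 4.1 yields a codeword $x(u)$ within distance $d/5$ of $z(u)$. We set $\rho(u)=(g(u),x(u))$, which is a node of $X$.

*Step 4: decoding the edges.* For $u\ne u'$ define the symmetric flow
$$\eta(u,u')=-h(u)\mathbf M_{uu'}h(u')/\tau\ge0.$$
For $g'\sim g(u)$, let $\eta(u,g')$ be the sum of $\eta(u,u')$ over all $u'$ with $g(u')=g'$. Averaging the rounded form of (4.4) over random signs gives
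$$\sum_u\sum_{g'\sim g(u)}\Big(\tau h(u)+\sum_{u':\,g(u')=g'}\mathbf M_{uu'}h(u')\Big)^2=O(\tau^3).$$
By the Cauchy–Schwarz inequality,
$$\sum_u\sum_{g'\sim g(u)}|\eta(u,g')-\mu(u)|=O(\sqrt\tau).\tag{4.6}$$
In particular, the pairs with $g(u)\sim g(u')$ in which one node is not good carry a flow of $O(\sqrt\tau)$.

Next fix $i$, an ordered pair of distinct colours, and random signs $\xi$ on $\Sigma$. We define two test functions on the labels $(z,\text{view})\in\Omega_i$:

- $F=\xi(z+z')$ if the view has the first colour and lists a neighbour of the second colour with the symbol $z'$;
- $F'=\xi(z)$ if the view has the second colour.

Both vanish on all other labels. By the definition of $X$, we have $F(v)F'(v')=|F(v)||F'(v')|$ whenever $v=v'$ or $v\sim v'$.

Subtract the second identity in (4.5) for $|F|,|F'|$ from the one for $F,F'$, and average over $\xi$. This bounds by $O(\tau)$ the flow of all pairs $(u,u')$ whose labels lie in the two supports and satisfy $z_i(u')\ne z_i(u)+z'$. We say that these pairs *conflict at $i$*. Summing over the $90$ colour pairs preserves the bound.

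Suppose that $u,u'$ are good and $g(u)\sim g(u')$, but $\rho(u)\not\sim\rho(u')$. Then the codewords $x(u')$ and $x(u)+x_{g(u)g(u')}$ differ in at least $d$ coordinates. At most $4d/5$ of these coordinates carry a wrong view or a wrong symbol at $u$ or $u'$. So the pair conflicts at $d/5$ or more coordinates. All such pairs together therefore carry a flow of $O(\tau\ell/d)=O(\tau)$.

*Step 5: counting.* Let $\nu(v)=\mu(\rho^{-1}(v))$. For $v\sim v'$, let $\bar\eta(v,v')$ be the flow from $\rho^{-1}(v)$ to $\rho^{-1}(v')$. By (4.6) and the two bounds on discarded flow,
$$\sum_v\sum_{v'\sim v}|\bar\eta(v,v')-\nu(v)|=O(\sqrt\tau).$$
Since $\bar\eta$ is symmetric, $\sum_{v\sim v'}|\nu(v)-\nu(v')|=O(\sqrt\tau)$. On the other hand, $\sum_v\nu(v)=1+O(\tau)$. For small $\tau$, Lemma 4.2 shows that $\rho$ takes more than $n_X/2$ values. ∎

## 5. Recovering moments from a single kernel matrix

In this section, $\phi$ is admissible and not of resolvent type. We show that one collocation matrix can enforce (4.1).

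If $\phi$ is rational, then by (2.2) it is bounded at infinity and its poles have negative real parts. It has at least two poles, counted with multiplicity. Let $\zeta_1,\zeta_2$ be two real poles or a conjugate pair. If $\phi$ is not rational, put $\zeta_1=\zeta_2=-1$.

In both cases we set
$$q(\lambda)=(\lambda-\zeta_1)(\lambda-\zeta_2),\qquad z_1=1-\zeta_1,\quad z_2=1-\zeta_2.$$
Then $q>0$ on $[0,2]$ and $|z_1|,|z_2|>1$. We take $\tau$ from Theorem 4.3.

### 5.1. A uniqueness lemma

We will attach paths of sampling nodes to $X$ at their initial nodes. To leading order, the kernel entries between position $a$ on one path and position $a'$ on another then depend only on $a+a'$. A competitor could also connect the paths at other positions $i,j$, by walks of some length $r$ and total weight $\mathrm Y_r(i,j)$. The next lemma excludes this.

**Lemma 5.1.** *Let $\nu_1=0$ and $0\le\nu_r\le4$. Let $\mathrm Y_r$, $r\ge1$, be symmetric nonnegative matrices indexed by $i,j\ge0$ such that*
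$$\sum_{r\ge1}\ \sum_{i\le a,\,j\le a'}c_{a+a'-i-j+r}\mathrm Y_r(i,j)=\sum_{r\ge1}c_{a+a'+r}\nu_r\quad\text{for all }a,a'\ge0.\tag{5.1}$$
*Assume further that, for $r\ge2$ and all finitely supported vectors $x,x'$,*
$$(x^*\mathrm Y_rx')^2\le(x^*\mathrm Y_2x)(x'^*\mathrm Y_2x').\tag{5.2}$$
*Then $\Phi(z)=\sum_{r\ge1}(\mathrm Y_r(0,0)-\nu_r)z^{1-r}$ is holomorphic for $|z|>1$ and vanishes at $z_1$ and $z_2$, counted with multiplicity.*

*Proof.* Fix $z_0\in(1,R)$ and let $z_0\le z<R$. Put
$$p_r(z)=\sum_{i,j}\mathrm Y_r(i,j)z^{i+j},\qquad g_r(z)=\sum_{n\ge0}(n+1)c_{n+r}z^n.$$
Multiplying (5.1) by $z^{a+a'}$ and summing gives $\sum_rp_rg_r=\sum_r\nu_rg_r$. Since $g_{r+1}\le g_r/z$, both $p_1(z)$ and $p_2(z)$ are at most $C=4/(1-1/z_0)$. Together with (5.2), this yields
$$\sum_i\mathrm Y_r(i,j)z^i\le C\qquad\text{for all }r,j.$$

The right side of (5.1) is the same for $(a,a'+1)$ and $(a+1,a')$. Cancelling the common terms on the left gives
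$$\sum_r\sum_{i\le a}c_{a-i+r}\mathrm Y_r(i,a'+1)=\sum_r\sum_{j\le a'}c_{a'-j+r}\mathrm Y_r(a+1,j).$$
We multiply by $z^a$ and sum over $a$ to obtain
$$\sum_r\Big(\sum_i\mathrm Y_r(i,a'+1)z^i\Big)\Big(\sum_{n\ge0}c_{n+r}z^n\Big)\le C(a'+1)f(1).$$
As $z\uparrow R$, the second bracket tends to infinity for every $r$. This follows from (2.2) if $R<\infty$, and from $c_{r+1}>0$ otherwise. Hence $\mathrm Y_r(i,a'+1)=0$. By symmetry, only $\mathrm Y_r(0,0)$ can be nonzero.

By (5.2), the coefficients of $\Phi$ are bounded. Equation (5.1) now says that the Laurent series of $f\Phi$ on $1<|z|<R$ contains no positive powers. So $f\Phi$ extends holomorphically to $|z|>1$, including infinity.

If $\Phi\equiv0$, we are done. Otherwise, $f=(f\Phi)/\Phi$ is meromorphic on the sphere and hence rational. In this case $\Phi$ vanishes at each pole of $f$ to at least the order of the pole. ∎

The last step is a classical argument about cyclic vectors of the backward shift [7].

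### 5.2. Attaching paths of sampling nodes

Let $J\in\mathbb N$, let $1/\theta\ge3$ be an integer, and put $\alpha=\theta^{2J+1}$. Take $1/\alpha$ copies of each label $\omega\in\Omega$ and call them *ports*. Let $n_\omega$ be the number of nodes of $X$ with the label $\omega$.

The matrix $\mathbf B$ has one row for each node of $X$ and one column for each port. The column of a copy of $\omega$ equals $\sqrt{\alpha/(kn_\omega)}$ on the nodes with the label $\omega$, and is zero elsewhere. Each column has squared norm $\alpha/k$. Further, $\|\mathbf B\|\le1$, because $\mathbf B$ consists of $k/\alpha$ isometries scaled by $\sqrt{\alpha/k}$.

For a test function $F=(j,\xi)$, let $y_F$ have the entry $\xi(\omega)\sqrt{\alpha kn_\omega/n_X}$ at each copy of $\omega\in\Omega_j$, and zeros elsewhere. Then
$$\mathbf By_F=F/\sqrt{n_X},\qquad\|y_F\|^2\le k.$$

Each port is the initial node of a path with positions $0,\dots,J$, and $W$ is the set of all nodes of these paths. With the adjacency matrix $\mathrm T$ of one path, we define the nonnegative contraction
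$$\mathbf P=\begin{bmatrix}\mathbf D_0&\alpha\,e_0\otimes\mathbf B^*\\ \alpha\,e_0^*\otimes\mathbf B&(1-\alpha)(\mathbf I-\tau\mathbf L_X)\end{bmatrix},\qquad\mathbf D_0=\theta\,\mathrm T\otimes\mathbf I.\tag{5.3}$$

A *competitor* is a nonnegative contraction
$$\tilde{\mathbf P}=\begin{bmatrix}\mathbf D&\mathbf C^*\\ \mathbf C&\mathbf Q\end{bmatrix}\qquad\text{with}\qquad\|\tilde{\mathbf K}_W-\mathbf K_W\|\le\alpha^3/k.$$
Here the first block is indexed by $W$, and $\tilde{\mathbf K}_W$, $\mathbf K_W$ are the $W$-blocks of $f(\tilde{\mathbf P})$, $f(\mathbf P)$. For a competitor we put $\mathbf V_1=\mathbf D-\mathbf D_0$ and $\mathbf V_r=\mathbf C^*\mathbf Q^{r-2}\mathbf C$ for $r\ge2$.

**Lemma 5.2.** *Let $\tilde{\mathbf P}$ be a competitor. Let $F=F_1+F_2$ with nonnegative test functions $F_1,F_2$, and let $y=y_{F_1}+y_{F_2}$. Put $\nu_1=0$ and*
$$\nu_r=\langle F,(\mathbf I-\tau\mathbf L_X)^{r-2}F\rangle_X\quad(r\ge2),\qquad \mathrm Y_r(i,j)=\frac{(e_i\otimes y)^*\mathbf V_r(e_j\otimes y)}{\alpha^2\theta^{i+j}}\quad(r\ge1).$$
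*If $\theta$ is small enough, then (5.1) holds for $a,a'\le J$ up to an error $O(\theta)$. Moreover, $\mathbf V_1$ is the sum of a nonnegative matrix and a matrix that contributes $O(\theta)$ to $\mathrm Y_1$ for every such $y$. All constants depend only on $\phi$ and $J$.*

*Proof.* The block $\mathrm E_W^*\tilde{\mathbf P}^n\mathrm E_W$ is the sum of all words of total length $n$ in the letters $\mathbf D_0$, of length one, and $\mathbf V_r$, of length $r$. Grouping the words by their first and last letter $\mathbf V$ gives
$$\begin{aligned}\tilde{\mathbf K}_W=f(\mathbf D_0)&+\sum_{a,a',r}c_{a+r+a'}\mathbf D_0^a\mathbf V_r\mathbf D_0^{a'}\\&+\sum_{a,a',r,r',n}c_{a+r+n+r'+a'}\mathbf D_0^a\mathbf V_r\,\mathrm E_W^*\tilde{\mathbf P}^n\mathrm E_W\,\mathbf V_{r'}\mathbf D_0^{a'}.\end{aligned}\tag{5.4}$$
Apply this first to $\mathbf P$ itself. Together with the definition of a competitor, it shows that
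$$\tilde{\mathbf K}_W-f(\mathbf D_0)=\alpha^2(\mathbf I\otimes\mathbf B)^*\mathbf N(\mathbf I\otimes\mathbf B)+O(\alpha^3/k),\qquad\|\mathbf N\|=O(1).\tag{5.5}$$

*One path.* Let $\Gamma$ be one of the paths. By (5.5), the $\Gamma$-block of $\tilde{\mathbf K}_W$ is $f(\theta\mathrm T)+O(\alpha^3/k)$. Its diagonal entries are $c_0+O(\theta^2)$, and the entry at $w\in\Gamma$ is at least $c_0+c_2\|\tilde{\mathbf P}e_w\|^2$. So the $\Gamma$-block $\mathrm D_\Gamma$ of $\mathbf D$ is $O(\theta)$.

Put $\Delta=\mathrm D_\Gamma-\theta\mathrm T$ and $\varrho=\sum_{w\in\Gamma,\,u\notin\Gamma}\tilde{\mathbf P}_{uw}^2$. The $\Gamma$-block of $\tilde{\mathbf K}_W$ equals $f(\mathrm D_\Gamma)+\mathrm N_\Gamma$, where $\mathrm N_\Gamma\ge0$ collects the walks that leave $\Gamma$. We have $\|\mathrm N_\Gamma\|=O(\varrho)$ and $\operatorname{tr}\mathrm N_\Gamma\ge c_2\varrho$. Comparing the two expressions for this block gives
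$$c_1\Delta+\mathrm N_\Gamma=O(\alpha^3/k+\theta\|\Delta\|).$$
Since $\mathrm T$ has zero diagonal, $\operatorname{tr}\Delta\ge0$. Taking the trace shows that $\varrho$, and then also $\|\Delta\|$, is $O(\alpha^3/k+\theta\|\Delta\|)$. For small $\theta$, both are therefore $O(\alpha^3/k)$.

*All paths.* We have shown that the block diagonal parts of $\mathbf V_1$ and $\mathbf V_2$, with one block for each path, have norm $O(\alpha^3/k)$. The block diagonal part of $\mathbf V_1$ contributes $O(\alpha\theta^{-2J})=O(\theta)$ to $\mathrm Y_1$. Outside these blocks,
$$0\le c_r\mathbf V_r\le\tilde{\mathbf K}_W\qquad(r=1,2).$$
This proves the assertion on $\mathbf V_1$.

Let $\bar y=\mathbf 1\otimes y$. Since $\|\mathbf By\|\le2$ and $\|y\|^2\le4k$, the last inequality and (5.5) give
$$\big\||\mathbf V_r|\big\|+\big\||\mathbf V_r|\bar y\big\|+\bar y^*|\mathbf V_r|\bar y=O(\alpha^2)\qquad(r=1,2),$$
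where absolute values are taken entrywise. In particular, $\|\mathbf C\|$ and $\|\mathbf C\bar y\|$ are $O(\alpha)$. Hence $\|\mathbf V_rx\|=O(\alpha^2)$, uniformly in $r\ge1$ and $0\le x\le\bar y$.

This applies to $x=\mathbf D_0^a(e_i\otimes y)$. Between the vectors $e_i\otimes y$ and $e_j\otimes y$, the last sum in (5.4) is therefore $O(\alpha^4)$. The same holds for $\mathbf P$, which is itself a competitor.

*Rescaling.* Compare (5.4) for $\tilde{\mathbf P}$ and $\mathbf P$ between these vectors, and divide by $\alpha^2$. The kernel error and the factor $1-\alpha$ in (5.3) each contribute $O(\alpha)$. Dividing further by $\theta^{i+j}$ gives
$$\sum_{a,a',r}c_{a+a'+r}\,\mathrm S_\theta^a(\mathrm Y_r-\nu_re_0e_0^*)(\mathrm S_\theta^*)^{a'}=O(\theta).$$
Here $\mathrm S_\theta=\mathrm S+\theta^2\mathrm S^*$, and $\mathrm S$ is the lower shift matrix. The series converge uniformly for small $\theta$, since $R>1$.

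Up to a total error $O(\theta)$, all terms containing $\mathrm Y_r$ are nonnegative. Thus $\mathrm Y_1,\mathrm Y_2=O(1)$. As $\|\mathbf Q\|\le1$, inequality (5.2) holds, so $\mathrm Y_r=O(1)$ uniformly in $r$. We may therefore replace $\mathrm S_\theta$ by $\mathrm S$, which gives (5.1) up to $O(\theta)$. ∎

### 5.3. Every competitor is large

**Theorem 5.3.** *There are $J$ and $\theta$, depending only on $\phi$, such that for all $\ell$ and $b$ every competitor has more than $n_X/2$ rows.*

*Proof.* For each $J$, fix $\theta$ so small that both errors in Lemma 5.2 are at most $1/J$. Given a competitor, put $\mathbf M=\mathbf I-\mathbf Q$ and
$$\tilde F=\alpha^{-1}\mathbf C(e_0\otimes y_F).$$
These data have the form required in Theorem 4.3, with nonnegative vectors $\beta_\omega$. It remains to verify (4.1).

For $F=F_1+F_2$ as in Lemma 5.2, let $\tilde F=\tilde F_1+\tilde F_2$ and write
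$$\operatorname{err}_F(\psi)=\langle\tilde F,\psi(\mathbf M)\tilde F\rangle-\langle F,\psi(\tau\mathbf L_X)F\rangle_X.$$
The function $\Phi$ formed from the data of Lemma 5.2 is
$$\Phi(z)=\mathrm Y_1(0,0)+\operatorname{err}_F\Big(\frac1{\lambda-1+z}\Big).$$

Consider any sequence of graphs $X$, competitors and functions $F$ with $J\to\infty$. By the approximate equation (5.1), each fixed entry of $\mathrm Y_1$ and $\mathrm Y_2$ stays bounded. By (5.2), so does each fixed entry of $\mathrm Y_r$, uniformly in $r$. Along a subsequence, all $\mathrm Y_r(i,j)$ and $\nu_r$ converge. By dominated convergence, their limits satisfy the assumptions of Lemma 5.1, and $\Phi$ converges locally uniformly on $|z|>1$.

It follows that $\Phi(z_1)$ and the divided difference $\Phi[z_1,z_2]$ tend to zero as $J\to\infty$, uniformly in all other data. In explicit terms,
$$\operatorname{err}_F(1/q)=o(1),\qquad\mathrm Y_1(0,0)+\operatorname{err}_F(\lambda/q)=o(1).$$

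If $F_1$ and $F_2$ are both the constant $1$, on any two labellings, then $\operatorname{err}_F(\lambda/q)\ge0$. Hence $\mathrm Y_1(0,0)\le o(1)$ in this case. Every other vector $y$ is entrywise dominated by one of this kind. By the assertion on $\mathbf V_1$ in Lemma 5.2, we get $\mathrm Y_1(0,0)=o(1)$ for all $F$.

Thus $\operatorname{err}_F(1/q)$ and $\operatorname{err}_F(\lambda/q)$ both tend to zero uniformly. Polarization and splitting into positive and negative parts yield (4.1) for large $J$. Theorem 4.3 completes the proof. ∎

## 6. The size of optimal reductions

We can now state the dichotomy. Recall that $n_\phi$ refers to normalized Laplacians and to the same function $\phi$ on both graphs.

**Theorem 6.1.** *Let $\phi$ be admissible.*

*(i) If $\phi$ is of resolvent type, then $n_\phi(N,\delta)\le N+1$ for all $\delta>0$.*

*(ii) Otherwise, there are $c,C,\delta_0>0$, depending only on $\phi$, such that*
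$$(2+\delta N)^{c/\delta}\le n_\phi(N,\delta)\le(2+\delta N)^{C/\delta}\qquad\text{for }1/N\le\delta\le\delta_0.$$

*In particular, (ii) holds for $e^{-t\lambda}$ with any $t>0$, and for $(\epsilon+\lambda)^{-s}$ with any $\epsilon,s>0$, $s\ne1$.*

*Proof.* By Proposition 2.1 and Theorem 3.1, only the lower bound remains. Fix $J$ and $\theta$ as in Theorem 5.3. The set $W$ in (5.3) has $(J+1)|\Omega|/\alpha\le C_1^b\ell$ elements, with a constant $C_1\ge3$.

Let $\ell$ be the largest available code length with
$$\ell\le\delta^{-1}\min\{\alpha^3/6,\ 1/C_1\}.$$
For small $\delta_0$ it exists, and $\ell\asymp1/\delta$. Put $b=\lfloor\log(N/\ell)/\log C_1\rfloor$. Since $N/\ell\ge C_1\delta N\ge C_1$, we have
$$b\ge1,\qquad b\ge\frac{\log(2+\delta N)}{2\log C_1},\qquad |W|\le N.$$

Enlarge $W$ to $N$ nodes by adding isolated loops. Use (2.1) to turn the matrix into a graph, changing the collocation matrix by at most $\delta$. On the original set $W$, every $\delta$-reduction of this graph has an error of at most $2\delta\le\alpha^3/k$. It is therefore a competitor and has more than $n_X/2\ge2^{\kappa b\ell}$ nodes. ∎

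| Reduced model | Spline with $s=1$ | Spline with $s\ne1$, or diffusion kernel |
|---|---|---|
| Block Lanczos matrix | $O(N\log(1/\delta))$ | $O(N\log(1/\delta))$ |
| Smallest graph | at most $N+1$ | $(2+\delta N)^{\Theta(1/\delta)}$ |

*Table 1. Worst-case sizes for a fixed kernel and $1/N\le\delta\le\delta_0$.*

**Remark 1.** Theorem 6.1 also holds if the error is measured on regularized least-squares predictors. For a fixed ridge parameter $\sigma>0$, denoted by $\gamma N$ in [9], the labels are mapped to the fitted values on $W$ by $\mathbf K_W(\mathbf K_W+\sigma\mathbf I)^{-1}$. The maps of two graphs differ by
$$\sigma(\tilde{\mathbf K}_W+\sigma\mathbf I)^{-1}(\mathbf K_W-\tilde{\mathbf K}_W)(\mathbf K_W+\sigma\mathbf I)^{-1}.$$
The norm of this matrix is equivalent to $\|\mathbf K_W-\tilde{\mathbf K}_W\|$, with constants depending on $\phi$ and $\sigma$.

**Example 1.** The growth condition in (2.2) cannot be omitted. For $\epsilon>0$, consider
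$$\phi(\lambda)=1+\epsilon+\lambda-\sqrt{(1+\epsilon+\lambda)^2-1}.$$
This function is a mixture of diffusion kernels with the density $e^{-(1+\epsilon)t}I_1(t)/t$, where $I_1$ is the modified Bessel function. It is not rational, and it stays bounded as $\lambda\downarrow-\epsilon$.

The kernel $\mathbf K=\phi(\mathbf L)\ge0$ satisfies
$$\mathbf K+\mathbf K^{-1}=2\big((2+\epsilon)\mathbf I-\mathbf P\big).$$
So $\mathbf K^{-1}$ is positive definite with nonpositive off-diagonal entries. Its Schur complement therefore has the form $\mathbf K_W^{-1}=(\mathbf K^{-1})_{WW}-\mathbf N$ with $\mathbf N\ge0$.

It follows that $\mathbf I-\phi^{-1}(\mathbf K_W)=\mathbf P_{WW}+\mathbf N/2\ge0$, where $\phi^{-1}$ is the inverse function. By interlacing, this matrix is a contraction. Hence $N+1$ nodes suffice for this kernel as well.

## 7. Conclusion

We have determined, up to a constant in the exponent, how many nodes are needed to reproduce one collocation matrix on another graph, for admissible kernels of the normalized Laplacian and $1/N\le\delta\le\delta_0$. Among diffusion kernels and variational splines, only the first-order spline has reductions of size polynomial in $N$ and $1/\delta$. For all the others, some graphs need $2^{\Theta(N)}$ nodes at the accuracy $1/N$. No modification of the block Lanczos method can therefore always return a normalized graph Laplacian for the same kernel while keeping its size and accuracy.

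The lower bound concerns specially constructed weighted graphs, and its constants come from a compactness argument. Its proof covers all positive semi-definite Laplacians with diagonal entries at most one as reduced models. We have not treated reduced Laplacians with larger diagonal entries, reductions that change the kernel parameters, or restricted inputs such as planar graphs.
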